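# Complex zeros of the characteristic function and minimax volatility estimation in (auto-)regressive models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of $\sigma^2$ in the model $X_{i+1}=b(X_i)+\sigma(X_i)\varepsilon_{i+1}$ and in its regression counterpart. The unknown mean lies in a Besov ball of $\mathcal B_{\alpha,p,\infty}$, and $\log\sigma$ is $\beta$-Hölder. The errors have a known, regular density with exponential or lighter tails, and their characteristic function has no zero in a strip around the real axis. Among laws with a zero-free entire characteristic function we treat only the Gaussian, for $p\le2$.

We determine the exponent of the minimax integrated squared risk for all $\alpha,\beta>0$ and $1\le p<\infty$. The error law enters through one number: the distance from the real axis to the nearest **complex** zero of its characteristic function, divided by the decay rate of its tails. This gives a continuum of exponents for the same smoothness classes. For $p=2$ and constant volatility, the parametric exponent requires $\alpha\ge1/4$ under Gaussian, Laplace or logistic errors, but only $\alpha\ge(\sqrt3-1)/4$ under an unbalanced two-component Gaussian location mixture. We also show that, for Gaussian errors and $p=2$, no estimator attains the minimax exponent for all $(\alpha,\beta)$ simultaneously.

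**Keywords.** Autoregression, Variance estimation, Besov spaces, Minimax rates, Characteristic functions.

## 1 Introduction

### 1.1 Presentation of the problem

We observe $n$ pairs from

$$Y_i=b(X_i)+\sigma(X_i)\varepsilon_{i+1},\tag{1.1}$$

with i.i.d. errors. Either $Y_i=X_{i+1}$ and the chain is stationary, or the $X_i$ are i.i.d. and independent of the errors. The aim is to estimate $\sigma^2$ on $A=[0,1]$.

Comte and Rozenholc (2002) take $b$ in a Besov ball. They reach the known-mean rate $n^{-2\beta/(2\beta+1)}$ when $\alpha\ge2\beta+1/2$, a condition they attribute to their method. Their work leaves the question of how well a volatility can actually be separated from a Besov mean. We answer it for each error law in a large class.

Let $\varphi$ be the characteristic function of the errors. Suppose that their density decays like $e^{-\lambda|y|}$, with $\lambda=\infty$ for lighter tails. Let $\eta\le\lambda$ be the half-width of the largest strip $|\operatorname{Im}\xi|<\eta$ in which $\varphi$ has no zero. Put

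$$\kappa=\frac\eta\lambda,\qquad s=\alpha p,\qquad \gamma=\Big(s-\kappa\big(s+\tfrac12\big)\Big)_+,\tag{1.2}$$

$$r_*=\frac{2\beta}{2\beta+1},\qquad r_\gamma=\frac{s(2+\gamma)(2\beta+1)}{\beta+1+s(2\beta+1)+\gamma},\tag{1.3}$$

and let $r_0$ be the value of $r_\gamma$ at $\gamma=0$. Under the assumptions of Section 2, we prove that the minimax risk is $n^{-r+o(1)}$, where

$$\boxed{\,r=\min\{r_*,\ \max(r_0,r_\gamma)\}\,}\tag{1.4}$$

Here is why complex zeros matter. If $\varphi(z)=0$, then

$$\mathbb E\big[e^{izY/\sigma(X)}\mid X\big]=0$$

whatever the mean is. When $z$ is not real, this estimating function grows exponentially. A Besov mean can have rare large excursions, so the function must be truncated, and truncation creates a bias.

We estimate this bias from pairs of very close design points. The correction has a small variance, because it is large only when both responses are large. If the truncation is made where the error tail has size $w$, the remaining bias is multiplied by $w^{-\kappa}$, while the variance can be reduced by the factor $w^{2-2\kappa}$. This trade-off produces $\gamma$.

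For the lower bound, we imitate a change of scale by changing the frequency of random jumps in the mean. The required change decays like $e^{-\eta|u|}$ in the jump size $u$. Hiding larger jumps on shorter intervals leads to the same exponent.

### 1.2 Some bibliographic remarks

For Hölder means, Wang, Brown, Cai and Levine (2008) found the minimax rate for the variance function under an equispaced design, and Cai and Wang (2008) studied adaptation. Shen, Gao, Witten and Han (2020) treated univariate random designs. Aronow and Lopatto (2026) and Dobriban, Mukherjee, Robins and Wang (2026) study a constant variance under rough multivariate designs. These works concern Gaussian errors or the worst case over a class of error laws.

Non-Gaussian errors allow estimating equations that are insensitive to a nuisance function to high order; see Mackey, Syrgkanis and Zadik (2018), Jin, Mackey and Syrgkanis (2025), and, for general likelihood models, Bonhomme, Jochmans and Weidner (2024). Lemma 2.1 is an instance of this idea. It yields the exponent $r_0$. The improvement to $r_\gamma$ and the matching lower bound are the main contributions here. We know of no published result in which nonreal zeros of $\varphi$ determine the minimax exponent for a volatility.

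Several tools come from elsewhere. Bias correction by pairs is in the spirit of Robins, Li, Tchetgen Tchetgen and van der Vaart (2008). Belomestny and Goldenshluger (2021) use complex integration to handle zeros in deconvolution, and Butucea and Matias (2005) study deconvolution with an unknown noise level. Signed Lévy measures are the subject of Lindner, Pan and Sato (2018). Our bandwidth rule is that of Lepski (1991), in the form of Goldenshluger and Nemirovski (1997).

Section 2 gives the assumptions and the estimator. Section 3 states the results, Section 4 gives examples, and Section 5 contains the proofs.

## 2 The estimation procedure

We write $a_n\preccurlyeq b_n$ if $a_n\le C_\delta n^\delta b_n$ for every $\delta>0$, uniformly over the parameters and arguments involved. An event holds *with overwhelming probability* if its complement has probability $O(n^{-C})$ for every $C$. Constants $c,C$ may change from line to line.

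### 2.1 Assumptions on the errors

The law $F$ of $\varepsilon$ is known, and $\varepsilon'$ denotes an independent copy of $\varepsilon$.

**E1.** The variable $\varepsilon$ is centered with unit variance. Its density $f$ is positive and Lipschitz, $\int y^2f'^2/f<\infty$, and $-\log f(y)/|y|\to\lambda\in(0,\infty]$ as $|y|\to\infty$.

Then $\varphi$ is holomorphic in $|\operatorname{Im}\xi|<\lambda$, and $\eta$ is defined as in the introduction.

**E2.** Either $0<\eta<\infty$, or $\varepsilon$ is Gaussian and $p\le2$. In the Gaussian case we set $\kappa=1$.

**E3.** One of the following holds.

1. On $\mathbb R$, $\varphi$ decays faster than any power. On each strip $|\operatorname{Im}\xi|\le\eta'<\eta$, the function $\xi\varphi'(\xi)/\varphi(\xi)$ grows at most polynomially.
2. For some $d>1$, $\xi\varphi'(\xi)/\varphi(\xi)=-d+O(1/|\xi|)$ as $|\xi|\to\infty$ in each such strip.

These two cases parallel the supersmooth and ordinary smooth cases of deconvolution.

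### 2.2 Assumptions on the model

Write $\theta=\log\sigma$. Fix $\alpha>0$, $1\le p<\infty$, $0<\beta\le\infty$ and $L\ge1$. The class $\mathcal C(\alpha,\beta)$ consists of the measurable pairs $(b,\theta)$ such that:

- the $\mathcal B_{\alpha,p,\infty}(A)$ norm of $b$ is at most $L$, and $|b|\le L$ outside $A$;
- the $\beta$-Hölder norm of $\theta$ on $A$ is at most $L$, and $|\theta|\le L$ everywhere.

The value $\beta=\infty$ means that $\theta$ is constant on $A$, and (1.3) is then read as a limit. For $\alpha<1$ the Besov norm is

$$\|b\|_{L^p(A)}+\sup_{0<y<1}y^{-\alpha}\|b(\cdot+y)-b\|_{L^p[0,1-y]}.$$

For $\alpha\ge1$ we use only the embedding into spaces of lower smoothness (DeVore and Lorentz, 1993).

In regression, the design has an unknown $L$-Lipschitz density $\pi$ on $A$ with $1/L\le\pi\le L$. In autoregression nothing more is assumed. Section 5.2 shows that the chain is uniformly ergodic and that its stationary density $\pi$ has the same properties on $A$, with another constant. The minimax risk is

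$$\mathcal R_n=\inf_{\hat\sigma}\ \sup\ \mathbb E\int_A(\hat\sigma^2-\sigma^2)^2,$$

where the supremum is over $\mathcal C(\alpha,\beta)$ and, in regression, over $\pi$.

### 2.3 First step: pilot estimators

Keep one observation in every $\lceil\log^2n\rceil$. From the $m$ observations kept, form two samples of independent Poisson$(m/4)$ sizes, and return $\hat\sigma=1$ if there are too few. Since $m/4=n^{1-o(1)}$, **we write $n$ for this Poisson intensity in the construction and analysis of the estimator**.

Let $c_0>0$ be a small constant, fixed in the proof.

*The mean.* Partition $A$ into dyadic intervals of length of order $\log^3n/n$. In each interval, form $\lceil\log^2n\rceil$ groups of $N$ responses from the first sample, where $N\ge32e^{2L}/c_0^2$ is a constant. Let $\hat b$ be the median of the group means, or zero if there are too few points.

*Pair averages.* Let $Q$ be a dyadic interval of length $h$ and let $\ell\le1/n$ be dyadic. For functions $P,v$ on $Q$ and a kernel $H$, put

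$$U_\ell(H)=\frac1{n^2\ell h}\sum_{i\ne j}v(X_i)\,H\Big(e^{-P(X_i)}\big(Y_i-\hat b(X_i)\big),\ e^{-P(X_i)}\big(Y_j-\hat b(X_i)\big)\Big).\tag{2.1}$$

The sum is over ordered pairs of the second sample whose design points lie in the same dyadic subinterval of $Q$ of length $\ell$. A function of one variable is regarded as a kernel depending on its first argument. Let $\bar\ell$ be the largest dyadic number not exceeding $1/n$.

*The volatility.* On dyadic intervals of length of order $1/\log n$, compute $U_{\bar\ell}(H)/U_{\bar\ell}(1)$ with $P=0$, $v=1$ and $H(y,y')=e^{-(y-y')^2}$. Let $\tilde\theta$ be the value $a\in[-L,L]$ for which $\mathbb E\exp\{-e^{2a}(\varepsilon-\varepsilon')^2\}$ is closest to this ratio.

### 2.4 Second step: corrected estimating equations

If $s\ge\beta/(2\beta+1)$, then $r_0\ge r_*$, with equality at $s=\beta/(2\beta+1)$. By decreasing $\alpha$, we may therefore assume

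$$s\le\frac{\beta}{2\beta+1}\le\frac12,\qquad\text{so that}\qquad 2s\le r_0\le r.\tag{2.2}$$

We distinguish **Case I**, $r=r_0$, from **Case II**, $r>r_0$. Case I uses the following kernel.

**Lemma 2.1.** *There is a real $k\in C_c^\infty(\mathbb R)$ such that*

$$\mathbb E[(\varepsilon-\varepsilon')k'(\varepsilon-\varepsilon')]=1,\qquad |\mathbb E\,k(\varepsilon-\varepsilon'+u)|\le C|u|^p\quad(u\in\mathbb R).$$

In Case II we have $\gamma>0$, hence $\kappa<1/2$. Choose a zero $z$ of $\varphi$ and a number $\lambda_1<\lambda$ such that

$$\kappa_1=|\operatorname{Im}z|/\lambda_1<1/2$$

is as close to $\kappa$ as desired. For the estimator, $\gamma$ and $r$ are computed with $\kappa_1$. This is harmless because (1.4) is continuous in $\kappa$.

Let $\nu$ be the multiplicity of $z$, and put

$$\psi_0(y)=\operatorname{Re}\big(a_0\,y^{\nu-1}e^{izy}\big).$$

Choose $a_0\in\mathbb C$ so that $\mathbb E[\varepsilon\psi_0'(\varepsilon)]=1$. This is possible because $\varphi^{(\nu-1)}(z)=0$ and $z\varphi^{(\nu)}(z)\ne0$. The next lemma truncates $\psi_0$ and corrects the resulting bias.

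**Lemma 2.2.** *For $w\in[1/n,1]$, put $B=w^{-\kappa_1}$. There are real smooth functions $\psi(y)$ and $K(y,y')$ such that, for every derivative $\partial$ of order zero or one,*

$$|\partial\psi|+|\partial K|\preccurlyeq B,\tag{2.3}$$

$$|\partial(\psi-\psi_0)(y)|\preccurlyeq Bw^{1/2}e^{\lambda_1|y|/2},\qquad |\partial K(y,y')|\preccurlyeq Bw\,e^{\lambda_1(|y|+|y'|)/2},\tag{2.4}$$

*and, for all real $u,u'$,*

$$|\mathbb E\psi(u+\varepsilon)-\mathbb EK(u+\varepsilon,u'+\varepsilon')|\preccurlyeq B|u-u'|^p.\tag{2.5}$$

Put $R=n^{-r}$. We use every dyadic bandwidth $h\in[R^{1/(2\beta)},R^{1/(2\beta+1)}]$, with target accuracy $t=h^\beta$. For $\beta=\infty$, we use only $h=1$ and $t=\sqrt R$. At each bandwidth, the choices are as follows.

- In Case I, take $\tau=B=1$, $\psi=0$ and $K(y,y')=-k(y-y')$.
- In Case II, take $\tau=n^{-s}t^2/R$, and take $B,\psi,K$ from Lemma 2.2 with $w=\sqrt\tau$.

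Let $\ell$ be the largest dyadic number not exceeding $B^2\tau/(n^2ht^2)$. On each dyadic interval $Q$ of length $h$, define

$$S(P,v)=U_{\bar\ell}(\psi)-U_\ell(K).\tag{2.6}$$

In the coordinate that rescales $Q$ to $[0,1]$, let $v$ range over the monomials of degree less than $\beta$, or of degree zero if $\beta=\infty$. The candidates $P$ are the combinations of these monomials with coefficients in $n^{-1}\mathbb Z$ and $\sup_Q|P-\tilde\theta|\le2c_0$. On $Q$, let $\hat\theta_h$ be a candidate minimizing $\max_v|S(P,v)|$, or zero if there is none.

Finally, fix $\delta>0$. At each $x$, intersect the intervals $[\hat\theta_h(x)-n^\delta t,\hat\theta_h(x)+n^\delta t]$, starting from the largest $h$ and stopping before the intersection becomes empty. Let $\hat\theta(x)$ be the midpoint, clipped to $[-L,L]$, and set $\hat\sigma=e^{\hat\theta}$.

## 3 The theoretical results

### 3.1 The minimax exponent

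**Theorem 3.1.** *Assume E1–E3. In both models of Section 2.2, for every $\alpha>0$, $1\le p<\infty$ and $0<\beta\le\infty$,*

$$\lim_{n\to\infty}\frac{\log\mathcal R_n}{\log n}=-r,$$

*where $r$ is given by (1.2)–(1.4). The estimator of Section 2 attains any exponent smaller than $r$ when $\delta$ and $\kappa_1-\kappa$ are small enough.*

**Comments.**

1. The known-mean exponent $r_*$ is attained whenever $\alpha p\ge\beta/(2\beta+1)$. If $\kappa\ge1/2$, this condition is also necessary.
2. Suppose $s<\beta/(2\beta+1)$. Complex zeros strictly improve the exponent exactly when $\kappa<2s/(2s+1)$ and $\beta+s(2\beta+1)>1$. The second condition is automatic for $\beta\ge1$.
3. The theorem does not identify factors of order $n^{o(1)}$, and it does not cover real zeros of $\varphi$. The upper bound uses the error law, while the lower bound also applies when that law is unknown.
4. Comte and Rozenholc take the volatility in a Besov class and the mean bounded on $A$. Here the volatility is Hölder and the mean ranges over a full Besov ball. The lower bound uses means whose supremum grows with $n$.

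### 3.2 A limit to adaptation

The estimator uses the smoothness parameters. In general this cannot be avoided. Write $r(\alpha,\beta)$ for the exponent (1.4).

**Proposition 3.1.** *Let the errors be Gaussian and $p=2$. Suppose that $\beta<\beta'$ and $\alpha<\beta/(4\beta+2)\le\alpha'$. In either model, every estimator has maximal risk at least $n^{-r(\alpha,\beta)-o(1)}$ over*

$$\mathcal C(\alpha,\beta')\cup\mathcal C(\alpha',\beta).$$

*Both $r(\alpha,\beta')$ and $r(\alpha',\beta)$ are strictly larger than $r(\alpha,\beta)$. Hence no estimator attains the minimax exponent on both classes.*

## 4 Examples

All laws below are to be standardized, which does not change $\kappa$.

The Laplace law has $\varphi(\xi)=(1+\xi^2/2)^{-1}$ and satisfies E3.2. The logistic law has $\varphi(\xi)=a\xi/\sinh(a\xi)$ and satisfies E3.1. Neither function has zeros, so $\kappa=1$.

Now add to a Gaussian or standard logistic variable an independent variable taking two values at distance $a$, with probabilities $q$ and $1-q$, where $q\in(0,1)$ and $q\ne1/2$. The new factor in $\varphi$ has its zeros on one horizontal line, at distance

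$$\eta_0=a^{-1}\,\big|\log\big(q/(1-q)\big)\big|$$

from the real axis. It is bounded away from zero on narrower strips, so E1–E3 hold. The Gaussian mixture has $\kappa=0$. The logistic mixture has $\kappa=\min(1,\eta_0)$, which takes every value in $(0,1]$.

For $p=2$ and constant volatility, $r$ is the minimum of $1$ and the last column below.

| Error law | $\kappa$ | Exponent |
|---|---|---|
| Gaussian, Laplace, logistic | $1$ | $\dfrac{8\alpha}{1+4\alpha}$ |
| Logistic mixture | any value in $(0,1]$ | $\max\Big\{\dfrac{8\alpha}{1+4\alpha},\ \dfrac{8\alpha(1+\alpha)}{1+4\alpha}-2\kappa\alpha\Big\}$ |
| Gaussian mixture | $0$ | $\dfrac{8\alpha(1+\alpha)}{1+4\alpha}$ |

The first row reaches $1$ at $\alpha=1/4$, and the last at $\alpha=(\sqrt3-1)/4$.

## 5 Proofs

### 5.1 Proofs of Lemmas 2.1 and 2.2

Put $m=\lceil p\rceil$.

*Proof of Lemma 2.1.* Consider on $C_c^\infty$ the functionals

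$$\mathcal L_j(k)=\mathbb Ek^{(j)}(\varepsilon-\varepsilon')\quad(0\le j<m),\qquad \mathcal L(k)=\mathbb E[(\varepsilon-\varepsilon')k'(\varepsilon-\varepsilon')].$$

Suppose that $\mathcal L$ is a combination of the $\mathcal L_j$. By truncation, the relation extends to $k(y)=e^{i\xi y}$. With $D=|\varphi|^2>0$ on $\mathbb R$, it says that $\xi D'(\xi)/D(\xi)$ is a polynomial of degree less than $m$. The same is then true of $\log D$.

We use two classical theorems (Lukacs, 1970). By Marcinkiewicz's theorem, a nondegenerate characteristic function that is the exponential of a polynomial is Gaussian. By Cramér's theorem, independent summands of a Gaussian variable are Gaussian. Thus $m\ge3$ and $\varepsilon$ is Gaussian, which E2 excludes.

There is therefore a $k$ with $\mathcal L(k)=1$ and all $\mathcal L_j(k)=0$. Taylor's formula gives $|\mathbb Ek(\varepsilon-\varepsilon'+u)|\le C\min(1,|u|^m)\le C|u|^p$. ∎

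*Proof of Lemma 2.2.* By reflection, assume $\operatorname{Im}z<0$. Fix $\delta\in(0,1)$ and consider the rectangle

$$\mathcal D=\{\xi:\ |\operatorname{Re}(\xi-z)|\le\delta^{-1/2},\ -\lambda_1\le\operatorname{Im}\xi\le0\}.$$

*Step 1.* We construct functions $k_\xi$ in a fixed finite-dimensional subspace of $C_c^\infty$, holomorphic in $\xi$ near $\mathcal D$, such that

$$\big|\mathbb E[k_\xi(\varepsilon-\varepsilon'+u)e^{i\xi\varepsilon}]-1\big|\le C_\delta|u|^p\qquad(\xi\in\mathcal D).\tag{5.1}$$

For fixed $\xi$, the complex measure $\mathbb E[e^{i\xi\varepsilon};\varepsilon-\varepsilon'\in dy]$ has Fourier transform $a\mapsto\varphi(\xi+a)\varphi(-a)$. This is a nonzero analytic function, so no nonzero differential operator with constant coefficients annihilates the measure. Hence the $m$ functionals

$$k\mapsto\mathbb E[k^{(j)}(\varepsilon-\varepsilon')e^{i\xi\varepsilon}],\qquad0\le j<m,$$

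are linearly independent.

By compactness, there are finitely many test functions on which the matrix $\mathsf M(\xi)$ of these functionals has rank $m$ throughout an open rectangle containing $\mathcal D$. Its maximal minors are holomorphic and have no common zero. Some combination of them with holomorphic coefficients therefore equals $1$ (Rudin, 1987, Theorem 15.15). Cramer's rule gives a holomorphic solution of $\mathsf M(\xi)a(\xi)=(1,0,\dots,0)^\top$. This defines $k_\xi$, and Taylor's formula gives (5.1).

*Step 2.* Put $y_0=\lambda_1^{-1}\log(1/w)$ and

$$\omega(\xi)=\exp\{-i(\xi-z)y_0-\delta(\log n)(\xi-z)^2\}.$$

Let $\omega_1$ be the Taylor polynomial of $1/\omega$ at $z$ of degree $\nu-1$. Its coefficients are bounded by a power of $\log n$. Set

$$\Psi(\xi)=a_1\,\omega(\xi)\,\omega_1(\xi)\,(\xi-z)^{-\nu}.$$

Since $\omega\omega_1=1+O((\xi-z)^\nu)$, the constant $a_1$ can be chosen so that the clockwise integral of $\Psi(\xi)e^{i\xi y}$ around $\mathcal D$ is $a_0y^{\nu-1}e^{izy}$. Integrating from left to right along the top side only, define

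$$\psi(y)=\operatorname{Re}\int\Psi(\xi)e^{i\xi y}d\xi,\qquad K(y,y')=\operatorname{Re}\int\Psi(\xi)\varphi(\xi)k_\xi(y-y')e^{i\xi y}d\xi.$$

On the boundary of $\mathcal D$,

$$|\Psi(\xi)e^{i\xi y}|\le\Lambda B\,e^{(y_0-y)\operatorname{Im}\xi}\,n^{-\delta(\operatorname{Re}(\xi-z))^2},\qquad \Lambda=C_\delta(\log n)^Cn^{\delta\lambda_1^2}.\tag{5.2}$$

On the top side this gives (2.3), with the factor $\Lambda$. Since $\mathbb E\psi(u+\varepsilon)=\operatorname{Re}\int\Psi(\xi)\varphi(\xi)e^{i\xi u}d\xi$, inequality (5.1) then gives (2.5).

*Step 3.* For $y\le y_0$, move the integrals to the other three sides. For $\psi$, the residue contributes $\psi_0$. **For $K$ there is no residue, because the zero of $\varphi$ cancels the pole of $\Psi$.** By (5.2), the bottom side contributes at most $C_\delta\Lambda Bwe^{\lambda_1y}$. The vertical sides contribute at most $C_\delta\Lambda B/n\le C_\delta\Lambda Bw$.

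Now $we^{\lambda_1y}\le1$, and $K$ vanishes unless $|y-y'|\le C_\delta$. This proves (2.4) for $y\le y_0$. For $y>y_0$, it follows from (2.3) and

$$|\partial\psi_0(y)|\le C(1+y_0)^{\nu-1}Be^{\lambda_1(y-y_0)/2},$$

which holds because $\kappa_1<1/2$. Differentiating under the integrals changes only constants.

All constants are uniform in $w$. Letting $\delta$ tend to zero slowly enough makes the losses $n^{o(1)}$. ∎

### 5.2 Proof of the upper bound in Theorem 3.1

**Reduction to independent observations.** In autoregression, the transition densities are bounded and Lipschitz in the arrival point, uniformly over the class. For $b_0>L$, the set $\{|b|>b_0\}$ has Lebesgue measure at most $(L/b_0)^p$. For a large constant $b_0$, one step from any state therefore reaches $\{|b|\le b_0\}$ with probability at least $1/2$. The following step has density bounded below on $A$.

This two-step Doeblin condition gives uniform geometric ergodicity and a lower bound for $\pi$ on $A$. As a mixture of transition densities, $\pi$ is also bounded and Lipschitz. The thinned observations are within $Cne^{-c\log^2n}$ in total variation of an i.i.d. sample. Since the loss is bounded, we may work with two independent Poisson samples.

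**Tuning inequalities.** At every bandwidth,

$$nht^2\ge1,\qquad t\le\tau,\qquad B^2\tau\le1,\qquad B\ell^s\,t^2/R\le t,\tag{5.3}$$

and $\tau\le n^{-c}$ in Case II. In particular $\ell\le1/n$.

The first inequality follows from $r\le r_*$. Put $h_*=R^{1/(2\beta+1)}$. In Case II, $r_\gamma>r_0$ implies $r_\gamma<s(2\beta+1)$, so $\tau\le n^{-s}/h_*\le n^{-c}$. Also $\tau/t\ge n^{-s}R^{-1/2}\ge1$ by (2.2), and $B^2\tau=\tau^{1-\kappa_1}$.

For the last inequality it suffices to check

$$\tau^\gamma\,t\,(n^2ht^2)^{-s}\le R,$$

where $\gamma$ is read as zero in Case I. By (2.2), the left side is nondecreasing in $h$. At $h=h_*$, the inequality is equivalent to $r\le r_\gamma$. For $\beta=\infty$, the same equivalence holds at $h=1$, $t=\sqrt R$.

**Concentration.** Let $\langle\cdot\rangle$ denote the Lebesgue average over pairs $(x,x')$ in the same dyadic $\ell$-interval of $Q$. Condition on the first sample, and let $\mathbb E_{x,x'}H$ be the mean of the kernel in (2.1) given the two design points. Then

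$$\mathbb EU_\ell(H)=\langle v(x)\pi(x)\pi(x')\,\mathbb E_{x,x'}H\rangle.\tag{5.4}$$

For $|v|\le1$, with overwhelming probability,

$$|U_\ell(H)-\mathbb EU_\ell(H)|\preccurlyeq\sqrt{\frac{\langle\mathbb E_{x,x'}H^2\rangle}{n^2\ell h}}+\frac{\|H\|_\infty}{n^2\ell h}.\tag{5.5}$$

Indeed, different $\ell$-intervals contribute independently. There are polynomially many of them, and their counts are Poisson with bounded means. Discarding those with more than $\log n$ points changes nothing with overwhelming probability, and changes the mean by less than any power of $n$. Each remaining contribution is at most $\|H\|_\infty\log^2n$, and its square is at most $\log^2n$ times the sum of its squared terms. Bernstein's inequality gives (5.5).

**The pilots.** For every dyadic $\ell$, the Besov bound gives

$$\sum_{|I|=\ell}\ell^{-1}\iint_{I^2}|b(x)-b(x')|^p\,dx\,dx'\le C\ell^s.\tag{5.6}$$

With overwhelming probability, every interval used for $\hat b$ has enough points. Let $I$ be the one containing $x$. The noise in a group mean exceeds $c_0/2$ in absolute value with probability at most $1/8$. By the inequalities of Jensen and Markov, the group average of $b$ differs from $b(x)$ by more than $c_0/2$ with probability at most

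$$C|I|^{-1}\int_I|b(x')-b(x)|^pdx'.$$

By (5.6), this is at most $1/8$ outside a deterministic set of measure $\preccurlyeq n^{-s}$. Outside that set, the median errs by more than $c_0$ with probability at most $e^{-c\log^2n}$. Fubini's theorem and Markov's inequality show that, with overwhelming probability,

$$E=\{x\in A:|\hat b(x)-b(x)|>c_0\}\quad\text{satisfies}\quad|E|\preccurlyeq n^{-s}.\tag{5.7}$$

By (5.4)–(5.6), the ratio defining $\tilde\theta$ is uniformly within $o(1)$ of $\mathbb E\exp\{-\sigma^2(x)(\varepsilon-\varepsilon')^2\}$ with overwhelming probability. This expression is continuous and strictly decreasing in $\sigma(x)$. We may therefore assume (5.7) and $\|\tilde\theta-\theta\|_\infty\le c_0$.

**Good intervals.** Call $Q$ *good* if

$$\langle|b(x)-b(x')|^p\rangle\le(\log n)\,\ell^s\,t^2/R\quad\text{and}\quad |E\cap Q|/h\le(\log n)\,|E|\,t^2/R.$$

By (5.6) and Markov's inequality, the other intervals have total length $O(R/(t^2\log n))$. At the largest bandwidth, $R/t^2\asymp h$, so every interval is good.

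Fix a good $Q$ and a polynomial $P$ with $\sup_Q|P-\theta|\le3c_0$. Put

$$G(\vartheta,\vartheta',u,u')=\mathbb E\big[\psi(e^\vartheta\varepsilon+u)-K(e^\vartheta\varepsilon+u,\,e^{\vartheta'}\varepsilon'+u')\big].$$

Then $\mathbb E_{x,x'}(\psi-K)$ is the value of $G$ at

$$\vartheta=\theta(x)-P(x),\quad\vartheta'=\theta(x')-P(x),\quad u=e^{-P(x)}(b-\hat b)(x),\quad u'=e^{-P(x)}(b-\hat b)(x').$$

Here we used $\hat b(x)=\hat b(x')$. Moreover, $|\vartheta-\vartheta'|\le Cn^{-\min(\beta,1)}\le Ct$. Lemmas 2.1 and 2.2, together with (5.3), give

$$\langle|G(0,0,u,u')|\rangle\preccurlyeq t.$$

Call a pair *regular* if $|b(x)-b(x')|\le c_0$ in Case I, and if $x,x'\notin E$ in Case II. The proportion of irregular pairs is $\preccurlyeq t$ in Case I and $\preccurlyeq\tau$ in Case II. In both cases, this proportion times $B$ is at most $n^{-c}$.

The derivatives $\partial_\vartheta G$ and $\partial_{\vartheta'}G$ are always $\preccurlyeq B$ in absolute value. If $c_0$ is small enough, then on regular pairs and for $|\vartheta|,|\vartheta'|\le4c_0$ they are bounded and their sum lies in $[1/2,2]$. In Case I, this follows from the normalization of $k$ and continuity. In Case II, it follows from the normalization of $\psi_0$ and (2.4), because $Bw^{1/2}\le n^{-c}$. We also take $c_0$ small enough that $\lambda_1e^{4c_0}<\lambda$.

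Since $\pi$ is Lipschitz, (5.4) gives $|\mathbb EU_{\bar\ell}(\psi)-\mathbb EU_\ell(\psi)|\preccurlyeq B/n\le t$. The mean value theorem now yields

$$\big|\mathbb ES(P,v)-\langle v(x)\,(\theta-P)(x)\,a_P(x,x')\rangle\big|\preccurlyeq t.\tag{5.8}$$

Here $c\le a_P\le C$ on regular pairs, and $\langle|a_P|\mathbf 1_{\rm irregular}\rangle=o(1)$.

Next, $\langle\mathbb E_{x,x'}K^2\rangle\preccurlyeq B^2\tau$. In Case II, regular pairs contribute $\preccurlyeq B^2w^2$ by (2.4), and irregular pairs contribute $\preccurlyeq B^2\tau$ by (2.3). Similarly, $\langle\mathbb E_{x,x'}\psi^2\rangle\preccurlyeq1$. By (5.3), (5.5) and the choice of $\ell$,

$$|S(P,v)-\mathbb ES(P,v)|\preccurlyeq t+\frac{t^2}{B\tau}+\frac1{\sqrt{nh}}+\frac B{nh}\le4t.\tag{5.9}$$

With overwhelming probability, this holds simultaneously for all bandwidths, good intervals, monomials and grid polynomials within $3c_0$ of $\theta$.

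There is a candidate $P^*$ with $\sup_Q|P^*-\theta|\le Ct$. By (5.8) and (5.9), $\max_v|S(P^*,v)|\preccurlyeq t$. The same bound therefore holds for the minimizer $\hat\theta_h$.

If $\hat\theta_h\ne P^*$, take $v=(P^*-\hat\theta_h)/\sup_Q|P^*-\hat\theta_h|$. By equivalence of norms on polynomials, $v$ has bounded coefficients and $\langle v^2\rangle\ge c$. Applying (5.8) and (5.9) to this $v$ gives

$$\sup_Q|\hat\theta_h-\theta|\preccurlyeq t\qquad\text{on every good }Q.$$

**Combining the bandwidths.** If $x$ lies in a good interval at bandwidth $h$ and at all larger bandwidths, then $|\hat\theta(x)-\theta(x)|\le2n^\delta t$. Points that are good at all bandwidths contribute $O(n^{2\delta}R)$ to the squared loss. Those whose largest bad bandwidth is $h$ have error $O(n^\delta t)$ and measure at most $R/t^2$. Summing over the $O(\log n)$ bandwidths gives a risk $\preccurlyeq n^{2\delta}R$. ∎

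### 5.3 Three lemmas for the lower bound

In regression we use the uniform design. In autoregression we start from a uniform $X_1$ and allow $2n$ observations. By uniform ergodicity, the last $n$ are exponentially close to stationary, so a lower bound for this experiment suffices.

Write $H^2(\mathsf p,\mathsf q)=\int(\sqrt{\mathsf p}-\sqrt{\mathsf q})^2$, and let $\|\cdot\|$ be the total variation norm of a signed measure. Let $F_\theta$ be the law of $e^\theta\varepsilon$. The finite Fisher information in E1 gives

$$H^2(F_\theta,F)\le C\theta^2.\tag{5.10}$$

The first lemma is classical; see Jacod and Shiryaev (2003, Chapter V).

**Lemma 5.1.** *Let $\mathbb P,\mathbb Q$ be laws of a finite sequence with positive densities. Let $H_i$ be the Hellinger distance between their conditional laws at step $i$ given the past. For $0<a<1$,*

$$d_{TV}(\mathbb P,\mathbb Q)\le\mathbb P\Big(\sum_iH_i^2>a\Big)+2\sqrt a.$$

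*Proof.* Let $\mathbb Q'$ follow the conditional laws of $\mathbb Q$ while $\sum_{j\le i}H_j^2\le a$, and those of $\mathbb P$ afterwards. This rule is predictable. The product, over the steps before the switch, of the square-root likelihood ratios divided by $1-H_i^2/2$ has $\mathbb P$-mean one. The product of the denominators is at least $1-a/2$. Hence $H^2(\mathbb P,\mathbb Q')\le a$ and $d_{TV}(\mathbb P,\mathbb Q')\le\sqrt a$. Finally,

$$d_{TV}(\mathbb Q',\mathbb Q)\le\mathbb Q'(\text{switch})\le\mathbb P(\text{switch})+\sqrt a.\qquad∎$$

The second lemma reduces both models to finitely many fixed design points.

**Lemma 5.2.** *Let $\mathcal I$ be a family of disjoint intervals in $A$ of length $\ell_0\le n^{-1-\delta}$, with $\delta>0$ fixed. Consider two hypotheses, each with a deterministic $\theta$ bounded by $L$ and a random $b$ whose restrictions to these intervals are independent. Suppose $b=\theta=0$ elsewhere.*

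*For $\mathbf x\in I^k$, let $\mathsf p_{\mathbf x},\mathsf q_{\mathbf x}$ be the two mixture densities of the responses at the fixed points $x_1,\dots,x_k$. If, for every fixed $k\ge1$,*

$$n^k\sum_{I\in\mathcal I}\int_{I^k}H^2(\mathsf p_{\mathbf x},\mathsf q_{\mathbf x})\,d\mathbf x\longrightarrow0,\tag{5.11}$$

*then the total variation distance between the two mixture laws of the observations tends to zero.*

*Proof.* The prior and the likelihood both factorize over the intervals. At the $k$th visit to $I$, the two predictive laws are therefore the conditional laws of the last coordinate under $\mathsf p_{\mathbf x}$ and $\mathsf q_{\mathbf x}$, where $\mathbf x$ lists the visits. By the triangle inequality and contraction under marginalization, the $\mathsf p_{\mathbf x}$-average of their squared Hellinger distance is at most $4H^2(\mathsf p_{\mathbf x},\mathsf q_{\mathbf x})$.

The probability that two consecutive design points ever lie in the same $I$ is $O(n\ell_0)\to0$. Consider then $k$ times with gaps of at least two. Given $b$, the joint density of their design points and of the first $k-1$ responses is at most $C^k$ times the product of the conditional response densities. This is because all transition densities, in any positive number of steps, are bounded by $C$.

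Average over $b$ and sum over the times and intervals. Off the excluded event, $\sum_iH_i^2$ has expectation at most

$$4\sum_{k\ge1}(Cn)^k\sum_{I}\int_{I^k}H^2(\mathsf p_{\mathbf x},\mathsf q_{\mathbf x})\,d\mathbf x.$$

Each term tends to zero, and the $k$th is at most $8Cn(Cn^{-\delta})^{k-1}$. The sum thus tends to zero, and Lemma 5.1 applies. ∎

The third lemma represents a change of scale by signed jumps. We write $\exp(\Delta)=\sum_j\Delta^{*j}/j!$ for the convolution exponential.

**Lemma 5.3.** *Fix $0<\eta'<\eta$ and let $t\le n^{-c}$. There are $\Lambda\preccurlyeq1$, $1\le T\le C\log n$, and real functions $g_\theta$ supported in $[-T,T]$, for $|\theta|\le t$, such that $g_0=0$ and*

$$|g_\theta(u)-g_{\theta'}(u)|\le\Lambda|\theta-\theta'|e^{-\eta'|u|},\tag{5.12}$$

$$\|F_\theta*\exp(\Delta_\theta)-F\|\le n^{-2},\qquad\text{where }\ \Delta_\theta=\int(\delta_u-\delta_0)\,g_\theta(u)\,du.\tag{5.13}$$

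*For Gaussian errors one can take $T=1$.*

*Proof.* Set $d=0$ under E3.1, and put

$$W(\xi)=-\xi\varphi'(\xi)/\varphi(\xi)-d,\qquad W_\theta(\xi)=\int_0^\theta W(e^a\xi)\,da.$$

Then $\varphi(\xi)=\varphi(e^\theta\xi)\exp\{d\theta+W_\theta(\xi)\}$ and $W_\theta(0)=-d\theta$. With $\chi(\xi)=\exp\{-(\xi/V)^{2j}\}$, define first

$$g_\theta(u)=\frac1{2\pi}\int W_\theta(\xi)\chi(\xi)e^{-i\xi u}d\xi.$$

Moving the line of integration to $\operatorname{Im}\xi=\mp\eta'$ gives (5.12). Under E3.1, $\Lambda=C_jV^{C}$ with an exponent independent of $j$. Under E3.2, $\Lambda=C\log V$.

The Fourier transform of $F_\theta*\exp(\Delta_\theta)$ is $\varphi(e^\theta\xi)\exp\{d\theta+\chi(\xi) W_\theta(\xi)\}$. On $\mathbb R$, it differs from $\varphi(\xi)$ by at most

$$(1-\chi(\xi))\,|W_\theta(\xi)|\,\max\{|\varphi(\xi)|,\ e^{d\theta}|\varphi(e^\theta\xi)|\}.$$

Under E3.1 this has integral $O(V^{-2j})$, and we take $V=n^\delta$ with $\delta$ small and $2j\delta\ge6$. Under E3.2 we have $|\varphi(\xi)|=O(|\xi|^{-d})$, so the integral is $O(1/V)$, and we take $j=1$, $V=n^6$.

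The two densities then differ uniformly by $O(n^{-6})$. Their absolute values have bounded second moments, because $\Lambda t\to0$. Splitting at $|y|=n^2$ bounds their $L^1$ distance by $O(n^{-4})$.

By (5.12), truncating $g_\theta$ at $T=C\log n$ adds $O(n^{-4})$. In the Gaussian case $W(\xi)=\xi^2$, so $g_\theta(u)$ is a bounded multiple of $V^3g(Vu)$ for a Schwartz function $g$. Truncation at $T=1$ then suffices. Under E3.1, finally let $\delta\to0$ slowly. ∎

### 5.4 Proof of the lower bound in Theorem 3.1

Fix a nonzero smooth $\zeta$ supported in $(0,1)$, with $0\le\zeta\le1$. For $\beta=\infty$, take instead $\zeta=\mathbf 1_A$ and $h=1$.

**The classical term.** Take $b=0$. For finite $\beta$, divide $A$ into intervals of length $h\asymp n^{-1/(2\beta+1)}$. On each interval, let $\theta$ be either zero or a rescaled copy of $c_1(nh)^{-1/2}\zeta$. For hypotheses differing on one interval, (5.10) gives $\mathbb E\sum_iH_i^2\le Cc_1^2$. For small $c_1$, Lemma 5.1 and Assouad's lemma (Tsybakov, 2009) give $\mathcal R_n\ge cn^{-r_*}$.

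It remains to show that $\mathcal R_n\ge cn^{-r'}$ whenever

$$\max(r_0,r_\gamma)<r'<r_*.$$

In this situation $s<1/2$.

**Parameters.** Choose a dyadic $h$ and $t=h^\beta$ with $ht^2\asymp n^{-r'}$. For $\beta=\infty$, take $t=n^{-r'/2}$. Then $nht^2\ge1$. Put

$$\tau=\min(1,n^{-s}/h),\qquad M=n^2ht^2(ht)^{1/s}.$$

By (1.3), the two inequalities $r'>r_0$ and $r'>r_\gamma$ give $M\le n^{-c}\tau^{\gamma/s}$.

If $\lambda<\infty$, choose $\eta'<\eta$ and $\lambda'>\lambda$ with $\kappa'=\eta'/\lambda'$ close to $\kappa$. In the Gaussian case, take $\eta'=\lambda'=\kappa'=1$. In both cases, with $T$ from Lemma 5.3,

$$\int\frac{f(y-u)^2}{f(y)}\,dy\le Ce^{\lambda'|u|}\qquad(|u|\le T).\tag{5.14}$$

For finite $\lambda$, this follows from the bounds $c_ae^{-(\lambda+a)|y|}\le f(y)\le C_ae^{-(\lambda-a)|y|}$, valid for every $a>0$. For the Gaussian it follows from $T=1$. In these two cases, define $u_0$ by $e^{-\lambda'u_0}=\sqrt\tau$.

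In the remaining case, $\lambda=\infty$ and $\eta<\infty$, take any $\eta'\in(0,\eta)$ and set $\kappa'=u_0=0$.

In all cases $e^{-\eta'u_0}=\tau^{\kappa'/2}$. With $\gamma'=s-\kappa'(s+1/2)$, we may assume that, for some $c_2>0$,

$$M\max(1,\tau^{-\gamma'/s})\le n^{-c_2}.\tag{5.15}$$

Enlarge $\Lambda$ so that $\Lambda\ge(\log n)^{2p+2}$. Fix $\delta=c_2/2$ and let $\ell_0$ be the largest dyadic number not exceeding $n^{-1-\delta}$. For $j\ge0$, put

$$\ell_j=2^{-j}\ell_0,\qquad m_j=\Lambda^{-1}\min(1,\ell_j^s/h).$$

For a jump size $u$, let $j(u)$ be the largest $j$ such that

$$m_j\ge2\Lambda t\,e^{-\eta'\min(|u|,u_0)}.$$

It exists because $(ht)^{1/s}\le M/n$ and $\Lambda^2t\to0$. It is nondecreasing in $|u|$, with maximum $J=j(u_0)=O(\log n)$. Moreover,

$$\ell_{j(u)}\preccurlyeq\big(ht\,e^{-\eta'\min(|u|,u_0)}\big)^{1/s}.\tag{5.16}$$

**The priors.** We compare $\theta=0$ with $\theta(x)=c_1t\,\zeta(x/h)$. For small $c_1\le1$, both belong to the Hölder ball. The squared $L^2$ distance between the corresponding variance functions is of order $ht^2$.

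For $0\le j\le J$, divide $[0,h]$ into cells of length $\ell_j$, which form *layer $j$*. Attach to each cell an independent unit-rate Poisson process of points $(u,a)$ in $[-T,T]\times(0,\infty)$. For $x$ in that cell, put

$$b_j(x)=\sum_{(u,a)}u\ \mathbf 1\big\{a\le m_j+g_{\theta(x)}(u)\mathbf 1_{\{j(u)=j\}}\big\}.$$

Set $b=\sum_jb_j$ on $[0,h]$ and $b=0$ elsewhere. By (5.12), the threshold for $a$ lies in $[m_j/2,3m_j/2]$. It changes by at most $Cm_j|x-x'|/h$ between $x$ and $x'$.

A Poisson variable with mean $\mu\le1$ has $p$th moment at most $C\mu$. Hence $\mathbb E|b_j(x)|^p\le CT^{p+1}m_j$. Separating pairs in the same cell from pairs in different cells, we obtain

$$\mathbb E\|b_j(\cdot+y)-b_j\|_p^p\le CT^{p+1}hm_j\min(1,y/\ell_j)\le CT^{p+1}\Lambda^{-1}\ell_j^s\min(1,y/\ell_j).$$

Integrate against $y^{-s-1}dy$ and use $\mathcal B_{\alpha,p,p}\subset\mathcal B_{\alpha,p,\infty}$. Summing over the layers gives

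$$\mathbb E\|b\|_{\mathcal B_{\alpha,p,\infty}}^p\le C(\log n)^{2p+1}/\Lambda\longrightarrow0.$$

Both priors therefore lie in the class with probability tending to one. The restrictions of $b$ to the cells of layer $0$ are independent, so it suffices to prove (5.11).

**Expansion at fixed design points.** Fix $k$ points in one cell of layer $0$. Let $\mathsf p$ be the response density under $\theta=0$, and $\mathsf q$ the density under the alternative. Constants may now depend on $k$.

Under either prior, $(b(x_i))_{i\le k}$ is compound Poisson. If $G_0$ is its law under $\theta=0$, then

$$\mathsf p=F^{\otimes k}*G_0,\qquad\mathsf q=\Big(\bigotimes_iF_{\theta(x_i)}\Big)*G_0*\exp(\Delta).$$

Here $\Delta$ is the difference of the two jump measures, with an atom at zero that makes its total mass zero.

Suppose first that no two points share a cell of layer $j(0)$. Then $\Delta$ is the sum of the measures $\Delta_{\theta(x_i)}$ placed on the coordinate axes. By (5.13), $\|\mathsf q-\mathsf p\|\le Cn^{-2}$. These configurations contribute $o(1)$ to (5.11). This includes $k=1$.

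Now suppose that two points share such a cell. Put $\theta=\theta(x_1)$. We have $|\theta(x_i)-\theta|\le Ct\ell_0/h\le Ct^2$. By (5.12) and (5.13),

$$\|F_{\theta(x_i)}-F+F*\Delta_\theta\|\preccurlyeq t^2.\tag{5.17}$$

For $\Gamma\subset\{1,\dots,k\}$, let $\mathsf S_{u,\Gamma}$ translate the coordinates in $\Gamma$ by $u$. Let $\mathcal G(u)$ be the collection of index sets of the cells of layer $j(u)$ that contain at least two points. Expanding the exponential to first order gives $\|\mathsf q-\mathsf p-D\|\preccurlyeq t^2$, where

$$D=\int g_\theta(u)\sum_{\Gamma\in\mathcal G(u)}\Big[(\mathsf S_{u,\Gamma}-1)-\sum_{i\in\Gamma}(\mathsf S_{u,\{i\}}-1)\Big]\mathsf p\ du.\tag{5.18}$$

The contributions of cells containing a single point have cancelled.

For a signed density $\mu$, put $\mathcal N(\mu)=\int\min(\mu^2/\mathsf p,|\mu|)$. Pointwise comparisons give

$$\mathcal N(\mu+\mu')\le4\mathcal N(\mu)+4\mathcal N(\mu'),\qquad H^2(\mathsf p,\mathsf p')\le\mathcal N(\mathsf p'-\mathsf p)\le6H^2(\mathsf p,\mathsf p')$$

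for every density $\mathsf p'$. We bound three parts of (5.18).

*(a) Jumps with $|u|<u_0$.* Convolution contracts the $\chi^2$ divergence, so (5.14) gives $\int(\mathsf S_{u,\Gamma}\mathsf p)^2/\mathsf p\le Ce^{\lambda'|u||\Gamma|}$. By the Cauchy–Schwarz inequality, this part of $D$ has

$$\mathcal N\preccurlyeq Z_1:=t^2\int_{|u|<u_0}e^{-2\eta'|u|}\sum_{\Gamma\in\mathcal G(u)}e^{\lambda'|u||\Gamma|}\,du.$$

*(b) Translations of one coordinate with $|u|\ge u_0$.* Let $i\in\Gamma\in\mathcal G(u_0)$. Write the integral of $g_\theta(u)(\mathsf S_{u,\{i\}}-1)\mathsf p$ over $|u|\ge u_0$ as the full integral minus the integral over $|u|<u_0$.

By (5.17), the full integral equals $\mathsf p-\mathsf p^{(i)}$ up to an $L^1$ error $\preccurlyeq t^2$. Here $\mathsf p^{(i)}$ is obtained by replacing the $i$th factor $F$ by $F_\theta$. By (5.10), $\mathcal N(\mathsf p-\mathsf p^{(i)})\le Ct^2$. The integral over $|u|<u_0$ has $\mathcal N\preccurlyeq Z_1$, because $x_i$ shares its cell in every layer.

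*(c) Joint translations with $|u|\ge u_0$.* For $\Gamma\in\mathcal G(u_0)$, let $j_\Gamma\le J$ be the smallest $j$ for which $\Gamma$ is exactly the index set of a cell of layer $j$. Under $\theta=0$, the number $N_\Gamma$ of jumps in that cell is Poisson with mean $2Tm_{j_\Gamma}$. Mecke's formula for Poisson processes gives

$$m_{j_\Gamma}\int_{-T}^T\mathsf S_{u,\Gamma}\mathsf p(\mathbf y)\,du=\mathbb E[N_\Gamma\mid\mathbf Y=\mathbf y]\ \mathsf p(\mathbf y).$$

For $|u|\ge u_0$ we have $|g_\theta(u)|\le\Lambda t\tau^{\kappa'/2}$. Therefore

$$\mathcal N\Big(\int_{|u|\ge u_0}g_\theta(u)\,\mathsf S_{u,\Gamma}\mathsf p\,du\Big)\le\frac{\Lambda^2t^2\tau^{\kappa'}\,\mathbb EN_\Gamma^2}{m_{j_\Gamma}^2}\preccurlyeq\frac{t^2\tau^{\kappa'}}{m_{j_\Gamma}}.$$

The remaining multiple of $\mathsf p$ has $\mathcal N\preccurlyeq t^2$. Altogether,

$$H^2(\mathsf p,\mathsf q)\preccurlyeq t^2+Z_1+Z_2,\qquad Z_2=t^2\tau^{\kappa'}\sum_{\Gamma\in\mathcal G(u_0)}m_{j_\Gamma}^{-1}.\tag{5.19}$$

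**Integration over the design points.** Call the *weight* of a set of configurations $n^k$ times its volume, summed over the cells of layer $0$. Since $n\ell_0\le1$, the configurations in which $q$ specified points share a cell of length $\ell$ have weight at most $nh(n\ell)^{q-1}$.

The term $t^2$ in (5.19) thus contributes $\preccurlyeq n^2h\ell_{j(0)}t^2\preccurlyeq M$ to (5.11).

For $Z_1$, write $w=e^{-\lambda'|u|}\in[\sqrt\tau,1]$. By (5.15) and (5.16),

$$n^2h\,\ell_{j(u)}\,t^2w^{2\kappa'-2}\preccurlyeq Mw^{-2\gamma'/s}\le n^{-c_2}.\tag{5.20}$$

Since $nht^2\ge1$, these bounds also give

$$n\ell_{j(u)}\preccurlyeq n^{-c_2}\min(w^{2-2\kappa'},w^{\kappa'/s})\le n^{-c_2}w.$$

The last step uses the first power if $\kappa'\le1/2$ and the second otherwise. Hence $n\ell_{j(u)}\le w$ for large $n$. At this value of $u$, groups of size $q\ge2$ contribute at most

$$C\,nh\,(n\ell_{j(u)})^{q-1}\,t^2w^{2\kappa'-q}.$$

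This is largest for $q=2$, where (5.20) applies. As $u_0=O(\log n)$, the total contribution of $Z_1$ is $\preccurlyeq n^{-c_2}$.

For $Z_2$, note that $m_j^{-1}\preccurlyeq\tau^{-1}(n\ell_j)^{-s}$. The configurations with $j_\Gamma=0$ have weight $O(n^2h\ell_J)$. If $j_\Gamma=j\ge1$, a point outside $\Gamma$ lies in the cell of layer $j-1$ that contains $\Gamma$. These configurations have weight $O(n^2h\ell_J\cdot n\ell_j)$. The contribution of $Z_2$ is therefore

$$\preccurlyeq n^2h\ell_J\,t^2\tau^{\kappa'-1}\Big[(n\ell_0)^{-s}+\sum_{j=1}^J(n\ell_j)^{1-s}\Big]\preccurlyeq n^\delta M\tau^{-\gamma'/s}\le n^{-c_2/2}.$$

This proves (5.11). By Lemma 5.2, the two mixtures are asymptotically indistinguishable. Their variance functions are at squared distance of order $ht^2$, so the two-point testing bound gives $\mathcal R_n\ge cn^{-r'}$. Letting $r'$ decrease to $\max(r_0,r_\gamma)$ completes the proof. ∎

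### 5.5 Proof of Proposition 3.1

Here $s=2\alpha$ and $r(\alpha,\beta)=r_0<r_*$. Fix $r'\in(r_0,r_*)$ and choose $h,t,M$ as in Section 5.4, so that $M\le n^{-c}$. Divide $[0,h]$ into dyadic cells $I$ of length $\ell_0\asymp(ht\log n)^{1/s}$. Then $n\ell_0\preccurlyeq M$. With independent standard Gaussian variables $Z_I$, compare

$$b=0,\quad\sigma^2(x)=1+c_1t\,\zeta^2(x/h)\qquad\text{and}\qquad b(x)=\sqrt{c_1t}\,\zeta(x/h)\sum_IZ_I\mathbf 1_I(x),\quad\sigma=1.$$

For small $c_1$, the first pair belongs to $\mathcal C(\alpha',\beta)$. For the second,

$$\mathbb E\|b(\cdot+y)-b\|_2^2\le Cht\min(1,y/\ell_0).$$

As before, its expected squared Besov norm is $O(1/\log n)$. It belongs to $\mathcal C(\alpha,\beta')$ with probability tending to one.

At $k$ fixed points of one cell, both response vectors are centered Gaussian. Their covariance matrices have the same diagonal and are $\mathrm{Id}+O(t)$. Thus $H^2=0$ for $k=1$, and $H^2\le C_kt^2$ for $k\ge2$. The left side of (5.11) is $O(n^2h\ell_0t^2)\preccurlyeq M$, which tends to zero. Lemma 5.2 gives a maximal risk of at least $cn^{-r'}$ over the union.

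Finally, $r(\alpha',\beta)=r_*>r_0$. Also

$$r_0=\frac{2s}{s+(\beta+1)/(2\beta+1)}$$

is strictly increasing in $\beta$, so $r(\alpha,\beta')>r(\alpha,\beta)$. ∎
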